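\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\title{Short Proofs of the Suboptimality and Persistence of Neural Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural collapse (DNC) is a simplex geometry seen in the last layers of trained classifiers. Garrod and Keating proved that it fails to minimize the regularized cross-entropy loss of the deep linear unconstrained feature model (UFM) with $K$ classes and $L$ layers when $K\geq4$, $L\geq3$ or $K\geq6$, $L=2$. We prove this theorem, over its whole range, by counting the nonzero entries of one explicit network. The same construction and an elementary volume inequality give short proofs of two companion results: global minima are approximately low-rank, and DNC has a positive semi-definite Hessian under weak regularization. In the second case we obtain a true local minimum. We also recover the ReLU version of the theorem, on a larger range and without its technical assumption. None of the proofs uses Schatten quasi-norms or the structure of general critical points.
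\end{abstract}

\section{Introduction}

In a classifier trained past zero error, the last-layer features of each class often concentrate at one point, and these points form a regular simplex. This is neural collapse (NC) \cite{papyan}, and its appearance in several consecutive layers is called deep neural collapse (DNC). Both are commonly studied in the unconstrained feature model (UFM) \cite{mixon}, where the features entering the last $L$ layers are free variables. For $L=1$ and cross-entropy (CE) loss, NC is globally optimal \cite{zhu}.

Garrod and Keating \cite{gk} showed that depth changes this. Their Theorem 1, which we take as their main theorem, says that DNC is not a global minimum of the deep linear UFM once $K$ and $L$ pass small explicit thresholds. Three further results complete the picture. Global minima are approximately low-rank (their Theorem 3), DNC nevertheless satisfies the second-order conditions for a minimum (their Theorem 4), and suboptimality carries over to ReLU layers under an extra assumption (their Theorem 7).

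For linear layers, their proofs align the singular value decompositions (SVDs) of all the layers. They then either compare Schatten quasi-norms or expand the Hessian block by block. We show that less is needed. To beat a candidate solution, a convenient factorization of the competing logits is enough, even if it is not the best one. To bound the weights from below, it is enough to follow the volume of a cube through the network. In detail:

\begin{itemize}
\item We prove the main theorem by a count of matrix entries. The competitor's singular values and CE loss are never computed, and even and odd $K$ are handled together. The count ends at $(L-1)(\lfloor K/2\rfloor-1)\geq2$, which is exactly the hypothesis of the theorem.
\item We derive the exponential decay of singular values at global minima by dividing one inequality by another. The bound is explicit and uniform in the regularization parameter.
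\item We replace the Hessian calculation by the second-order expansion of a log-determinant. This shows that DNC is a local minimum, whereas \cite{gk} leaves open that it is a degenerate saddle.
\item We remove the extra assumption from the ReLU theorem, using only that ReLU does not increase distances.
\end{itemize}

All proofs are self-contained, and no lemma of \cite{gk} is assumed.

\subsection{Related work}

\textbf{Neural collapse}: S\'uken\'ik et al.\ \cite{sukenik} proved that DNC is suboptimal for ReLU layers and squared loss. Their competitor is built from the incidence matrix of a complete graph, and we borrow this matrix in Section \ref{sec:relu}. In the linear model, our competitor has the same logits as that of \cite{gk}, which places the classes in antipodal pairs. Our contribution there is the factorization and the resulting count. We also keep from \cite{gk} the strategy of comparing margins and weight norms separately.

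Garrod, Keating and Thrampoulidis \cite{gkt} recently treated the unregularized hard-margin problem. They show, for the same $K$ and $L$, that DNC is locally but not globally optimal. Their local argument works in logit space with a smooth function of the top $K-1$ singular values, and it is the closest precedent for our Section \ref{sec:persist}. We work at positive regularization, where the curvature of the CE loss enters, and we use a determinant, whose expansion is explicit.

\textbf{Low-rank bias}: The least weight decay needed to represent a matrix by a deep linear network is given by a Schatten quasi-norm \cite{shang}. Comparing a deep network with one that passes its signal through narrow identity layers is a device used by Timor et al.\ \cite{timor} and Jacot \cite{jacot1}. Jacot \cite{jacot2} also bounds the representation cost using a log pseudo-determinant. Our Lemma 1 is a classical inequality of this kind, and we claim no novelty for it.

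\section{Background}

There are $K\geq2$ classes with $n$ samples each, and the width satisfies $d\geq K$ throughout. The parameters are $\theta=(W_0,\dots,W_L)$. Here $W_0\in\mathbb{R}^{d\times Kn}$ holds the free features in class order (it is $H_1$ in \cite{gk}), while $W_1,\dots,W_{L-1}\in\mathbb{R}^{d\times d}$ and $W_L\in\mathbb{R}^{K\times d}$ are the weights. We write $M=L+1$ for the number of matrices and $S=I_K-\frac1K1_K1_K^T$ for the simplex matrix. All matrix norms and inner products are Frobenius.

\textbf{Deep unconstrained feature models:} For an activation $\sigma$, the logit matrix is $Z=W_L\sigma(\cdots W_2\sigma(W_1W_0)\cdots)$. Its column for sample $i$ of class $c$ is $z_{ic}$, and its singular values are $\tau_1\geq\dots\geq\tau_K$. The \emph{margins} of $Z$ are the numbers $\gamma_{icc'}=(z_{ic})_c-(z_{ic})_{c'}$ for $c'\neq c$. Given $\lambda>0$, the loss is
\begin{equation}\label{eq:loss}
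\mathcal{L}(\theta)=g(Z)+\frac{\lambda}{2}\|\theta\|^2,\qquad
g(Z)=\frac1{Kn}\sum_{i,c}\log\Big(1+\sum_{c'\neq c}e^{-\gamma_{icc'}}\Big),
\end{equation}
where $\|\theta\|^2=\sum_{l=0}^L\|W_l\|^2$ will be called the \emph{cost}. The fit term $g$ is strictly decreasing in each margin. Following \cite{gk}, a matrix is \emph{diagonally superior} if all its margins are positive.

\medskip
\textbf{Definition 1: DNC in the deep linear UFM} \cite[Definition 2]{gk}\textbf{:} \textit{For $\sigma=\mathrm{id}$, a DNC solution of scale $\alpha>0$ has $Z=\alpha S\otimes1_n^T$ and $W_l=U_l\Sigma_lU_{l-1}^T$ for $0\leq l\leq L$. The matrices $U_{-1},\dots,U_L$ are orthogonal. The $\Sigma_l$ share their first $K$ diagonal entries, which are nonnegative, and vanish elsewhere.}

\medskip
Since $ZZ^T=\alpha^2nS$, each $W_l$ in this definition has $K-1$ nonzero singular values, all equal to one number $s$, and
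\begin{equation}\label{eq:dnc}
s^{L+1}=\alpha\sqrt n,\qquad \|\theta\|^2=(L+1)(K-1)s^2.
\end{equation}
Every margin of a DNC solution equals $\alpha$.

\section{The deep unconstrained feature model}

We take $\sigma=\mathrm{id}$ until Section \ref{sec:relu}. The proofs are collected in Appendix \ref{sec:proofs}. Every competitor we use has the following form.

\medskip
\textbf{Definition 2: Bottleneck network:} \textit{Let $m\leq d$, $A\in\mathbb{R}^{K\times m}$, $B\in\mathbb{R}^{m\times Kn}$ and $b\geq0$. The network $\mathcal{N}(A,b,B)$ has $W_L=A$, $W_{L-1}=\dots=W_1=bI_m$ and $W_0=B$, each padded with zeros to the required size.}

\medskip
Its logits and cost are
\begin{equation}\label{eq:bottleneck}
Z=b^{L-1}AB,\qquad \|\theta\|^2=\|A\|^2+\|B\|^2+(L-1)mb^2.
\end{equation}

\subsection{Low-rank solutions}

We begin with the main theorem.

\medskip
\textbf{Theorem 1} \cite[Theorem 1]{gk}\textbf{:} \textit{Suppose that $K\geq4$ and $L\geq3$, or that $K\geq6$ and $L=2$. Then, for every $\lambda>0$, no DNC solution minimizes the loss of the deep linear UFM.}

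\medskip
The proof gives the classes the feature vectors $e_1,-e_1,e_2,-e_2,\dots$ and carries them through identity layers. In units of $s^2$, DNC pays $K-1$ for every matrix. The competitor pays $K$ for each of the two outer matrices and $\lceil K/2\rceil$ for each inner one. It therefore loses $2$ units at the ends and saves $(L-1)(\lfloor K/2\rfloor-1)$ units in between. The hypothesis says precisely that the saving covers the loss.

\subsection{Optimal structure}

The next two theorems need a lower bound on the cost of an arbitrary network.

\medskip
\textbf{Lemma 1:} \textit{Let $P\in\mathbb{R}^{K\times r}$ and $Q\in\mathbb{R}^{Kn\times r}$ have orthonormal columns, where $1\leq r\leq K$. For every $\theta$ in the deep linear UFM,}
$$\|\theta\|^2\geq Mr\,|\det(P^TZQ)|^{2/(Mr)}.$$
\textit{In particular, $\tau_r\leq\big(\|\theta\|^2/(Mr)\big)^{M/2}$.}

\medskip
Let $q$ be the least rank of a diagonally superior matrix in $\mathbb{R}^{K\times Kn}$. The example $S\otimes1_n^T$ shows that $1\leq q\leq K-1$.

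\medskip
\textbf{Theorem 2:} \textit{There are $L_0$ and $\varepsilon>0$, depending only on $K$ and $n$, such that every global minimizer $\theta$ of the deep linear UFM has the following properties.}

\textit{(i) If $\lambda(L+1)>\max\{4,2\log K\}$, then $\theta=0$.}

\textit{(ii) If $L\geq L_0$, then}
\begin{equation}\label{eq:decay}
\tau_{q+1}\leq2\left(\frac{2q+1}{2q+2}\right)^{(L+1)/2}\tau_1.
\end{equation}
\textit{If also $\lambda(L+1)\leq\varepsilon$, then $Z$ is diagonally superior, and so has rank at least $q$.}

\medskip
This contains \cite[Theorem 3]{gk}, which concerns sequences $\lambda=\lambda_L$. When $L\lambda_L\to\infty$, that theorem gives superexponential decay of the logits, and part (i) shows that they are eventually zero. When $L\lambda_L\to0$, it gives diagonal superiority together with exponential decay of all but $q$ singular values of $Z/\|Z\|$. Both follow from part (ii), because $\tau_1\leq\|Z\|$.

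\subsection{The persistence of deep neural collapse}\label{sec:persist}

Lemma 1 with $r=K-1$ is tight at a DNC solution, so it also controls the loss nearby. Define
$$f(\alpha)=\frac{(\alpha\sqrt n)^{(L-1)/(L+1)}}{\sqrt n\,(e^\alpha+K-1)}.$$

\textbf{Theorem 3:} \textit{The deep linear UFM has the following properties.}

\textit{(i) For every $\lambda<f(K)$ there is a DNC critical point of scale $\alpha>K$. These scales tend to infinity as $\lambda\to0$.}

\textit{(ii) Every DNC critical point of scale $\alpha>K$ is a local minimum. In particular, its Hessian is positive semi-definite.}

\medskip
This contains \cite[Theorem 4]{gk}. The threshold comes from comparing two curvatures in logit space. Up to a common factor, the CE loss curves upward by at least $1/K$, while the determinant bound curves downward by at most $1/\alpha$. No mixed derivatives between layers are needed.

\subsection{The deep ReLU unconstrained feature model}\label{sec:relu}

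Now let $\sigma$ be ReLU. Denote the input to $W_l$ by $\tilde H_l$, so that $\tilde H_1=W_0$ and $\tilde H_{l+1}=\sigma(W_l\tilde H_l)$ for $1\leq l<L$.

\medskip
\textbf{Definition 3: DNC in the deep ReLU UFM:} \textit{A DNC solution has $Z=\alpha S\otimes1_n^T$ with $\alpha>0$. In addition, for $1\leq l\leq L$, the columns of $\tilde H_l$ are constant within each class, and the matrix $C_l\in\mathbb{R}^{d\times K}$ of its globally centered class means satisfies $C_l^TC_l=\beta_l^2S$ for some $\beta_l\geq0$.}

\medskip
These are a subset of the conditions in \cite[Definition 5]{gk}, so every DNC solution in that sense is covered.

\medskip
\textbf{Theorem 4:} \textit{No DNC solution minimizes the loss of the deep ReLU UFM in any of the following cases: (a) $K\geq10$, $L\geq5$; (b) $K\geq16$, $L\geq3$; (c) $K\geq47$, $L\geq2$.}

\medskip
Theorem 7 of \cite{gk} covers case (a), and case (b) with $L\geq4$. It assumes that ReLU does not shrink the global mean relative to the simplex component. Measuring the simplex by its pairwise distances keeps the global mean out of the argument altogether.

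\section{Conclusion}

The suboptimality of DNC in the deep linear UFM comes down to a count: pairing the classes costs two units in the outer matrices and saves $\lfloor K/2\rfloor-1$ units in each inner one. One volume inequality then explains both the low rank of global minima and the local optimality of DNC.

\textbf{Future Work}: Our proof of local optimality uses linearity through Lemma 1. A replacement that is tight at ReLU DNC solutions could extend it to nonlinear layers.

\textbf{Limitations}: We do not claim that the constants in Theorems 2--4 are sharp. We do not revisit the comparison of two fixed logit directions, the dimension count or the flatness analysis of \cite{gk} (their Theorems 2, 5 and 6), nor their results on imbalanced classes. Our statements concern the loss surface and do not determine which minimum training reaches.

\appendix

\section{Deep UFM proofs}\label{sec:proofs}

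\subsection{Proof of Theorem 1}

Take a DNC solution, with $\alpha$ and $s$ as in \eqref{eq:dnc}. Let $m=\lceil K/2\rceil$, and let the columns of $V\in\mathbb{R}^{m\times K}$ be the first $K$ terms of $e_1,-e_1,e_2,-e_2,\dots$. Consider
$$\mathcal{N}\Big(sV^T,\ s,\ \frac{s}{\sqrt n}V\otimes1_n^T\Big).$$
Its logit matrix is $\alpha V^TV\otimes1_n^T$. The margins are $2\alpha$ between antipodal classes and $\alpha$ otherwise, so its fit term is strictly smaller than that of DNC. Since $\|V\|^2=K$, the cost of DNC minus the cost of this network is
$$s^2\big[(L+1)(K-1)-2K-(L-1)m\big]=s^2\big[(L-1)(\lfloor K/2\rfloor-1)-2\big]\geq0.$$
Hence this network has strictly smaller loss. \hfill$\square$

\subsection{Proof of Lemma 1}

On a subspace with orthonormal basis $u_1,\dots,u_r$, a matrix $W$ multiplies $r$-dimensional volume by the volume of the parallelepiped spanned by the $Wu_j$. This is at most the product of its edge lengths, and by AM--GM,
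$$\prod_{j=1}^r\|Wu_j\|\leq\Big(\frac1r\sum_{j=1}^r\|Wu_j\|^2\Big)^{r/2}\leq\Big(\frac{\|W\|^2}{r}\Big)^{r/2}.$$
Send the unit cube spanned by the columns of $Q$ through $W_0,\dots,W_L$, and then through $P^T$, which does not increase volume. Using AM--GM again,
$$|\det(P^TZQ)|^{2/r}\leq\prod_{l=0}^L\frac{\|W_l\|^2}{r}\leq\Big(\frac{\|\theta\|^2}{Mr}\Big)^M.$$
For the last claim, let $P$ and $Q$ hold the top $r$ left and right singular vectors of $Z$. The determinant is then $\tau_1\cdots\tau_r\geq\tau_r^r$. \hfill$\square$

\subsection{Proof of Theorem 2}

Let $\theta$ be a global minimizer and put $\rho=\|\theta\|^2/M$. Lemma 1 gives $\tau_r\leq(\rho/r)^{M/2}$. The entries of $Z$ are at most $\tau_1$ in absolute value, so every margin is at most $2\tau_1$. The comparison with zero and the threshold $(\log 2)/(Kn)$ below are taken from \cite{gk}.

\medskip
\textbf{Proof of (i).} From $\mathcal{L}(\theta)\leq\mathcal{L}(0)$ we get $\lambda M\rho/2\leq\log K-g(Z)$. As $g\geq0$ and $\lambda M>2\log K$, this forces $\rho<1$, and so $\tau_1\leq\rho^{M/2}\leq\rho$. Therefore
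$$g(Z)\geq\log\big(1+(K-1)e^{-2\rho}\big)\geq\log K-2\rho.$$
It follows that $\lambda M\rho\leq4\rho$, and hence $\rho=0$.

\medskip
\textbf{Proof of (ii).} Fix a matrix of rank $q$ whose margins are all at least $1$, and write it as $AB$ with inner dimension $q$. By \eqref{eq:bottleneck}, once $M\geq2(\|A\|^2+\|B\|^2)$, the network $\mathcal{N}(bA,b,bB)$ has
$$\text{all margins at least } b^M\qquad\text{and}\qquad\text{cost at most } M(q+\tfrac12)b^2.$$

First take $b^2=\rho/(q+\frac12)$. This network costs no more than $\theta$, so it cannot improve on every margin of $\theta$. Thus
$$2\tau_1\geq\Big(\frac{\rho}{q+\frac12}\Big)^{M/2},\qquad\text{whereas}\qquad\tau_{q+1}\leq\Big(\frac{\rho}{q+1}\Big)^{M/2}.$$
Together these give \eqref{eq:decay}.

Next take $b=2$, which gives $\mathcal{L}(\theta)\leq K\exp(-2^M)+(2q+1)\lambda M$. For $L_0$ large and $\varepsilon$ small, this is below $(\log2)/(Kn)$. A single nonpositive margin would give $g(Z)\geq(\log2)/(Kn)$, so $Z$ is diagonally superior. \hfill$\square$

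\subsection{Proof of Theorem 3}

Put $r=K-1$ and $T=n^{-1/2}S\otimes1_n^T$. Choose $P\in\mathbb{R}^{K\times r}$ with orthonormal columns and $PP^T=S$. Since $TT^T=S$, the matrix $Q=T^TP$ also has orthonormal columns, and $T=PQ^T$. For a scale $\alpha$, write $t=\alpha\sqrt n=s^M$ and $p=1/(e^\alpha+K-1)$. The DNC logit matrix is then $tT$.

Multiplying all layers by a common positive factor preserves DNC. Along this ray the loss is
$$\log\big(1+re^{-s^M/\sqrt n}\big)+\tfrac12\lambda Mrs^2,$$
and its derivative in $s$ is $Mr(\lambda s-ps^L/\sqrt n)$. Every DNC critical point therefore satisfies
\begin{equation}\label{eq:crit}
\frac{\lambda s^2}{t}=\frac{p}{\sqrt n},\qquad\text{that is,}\qquad\lambda=f(\alpha).
\end{equation}

\textbf{Proof of (ii).} We show that any DNC solution $\theta_0$ that satisfies \eqref{eq:crit} and has $\alpha>K$ is a local minimum. For $\theta$ near $\theta_0$, with logits $Z$, put
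$$E=SZ-tT,\qquad D=P^TEQ.$$
The columns of $E$ sum to zero, and $E\to0$ as $\theta\to\theta_0$. Moreover,
$$P^TZQ=tI_r+D,\qquad\operatorname{Tr}D=\langle T,E\rangle,\qquad\operatorname{Tr}(D^2)\leq\|D\|^2\leq\|E\|^2.$$

We first bound the cost. Apply Lemma 1, then $e^x\geq1+x$, and then the expansion $\log\det(I+X)=\operatorname{Tr}X-\frac12\operatorname{Tr}(X^2)+O(\|X\|^3)$:
\begin{align}
\tfrac12\|\theta\|^2-\tfrac12\|\theta_0\|^2
&\geq\tfrac12Mrs^2\big[\det(I_r+D/t)^{2/(Mr)}-1\big]\notag\\
&\geq s^2\log\det(I_r+D/t)\notag\\
&\geq\frac{s^2}{t}\Big(\langle T,E\rangle-\frac{\|E\|^2}{2t}\Big)-O(\|E\|^3).\label{eq:cost}
\end{align}

We next bound the fit term. Centering the columns changes no margin, so $g(Z)=g(tT+E)$. At $tT$, a sample of class $c$ has softmax vector $\pi=e_c-KpSe_c$, whose entries are all at least $p$. The gradient of its CE loss is $\pi-e_c$, so $\nabla g(tT)=-pT/\sqrt n$. The second derivative of its CE loss along a column $x$ of $E$ is the variance of $x$ under $\pi$. Since $x$ sums to zero, this variance satisfies
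$$\sum_k\pi_k(x_k-\pi^Tx)^2\geq p\sum_k(x_k-\pi^Tx)^2\geq p\|x\|^2.$$
Taylor's theorem now gives
\begin{equation}\label{eq:fit}
g(Z)-g(tT)\geq-\frac{p}{\sqrt n}\langle T,E\rangle+\frac{p}{2Kn}\|E\|^2-O(\|E\|^3).
\end{equation}

Add $\lambda$ times \eqref{eq:cost} to \eqref{eq:fit}. By \eqref{eq:crit} the linear terms cancel, leaving
$$\mathcal{L}(\theta)-\mathcal{L}(\theta_0)\geq\frac{p}{2n}\Big(\frac1K-\frac1\alpha\Big)\|E\|^2-O(\|E\|^3).$$
As $\alpha>K$, the right side is nonnegative for all $\theta$ close enough to $\theta_0$.

\medskip
\textbf{Proof of (i).} On $[K,\infty)$ the function $f$ is continuous and positive, and it tends to $0$ at infinity. For $\lambda<f(K)$, the equation $f(\alpha)=\lambda$ thus has a root $\alpha>K$, and all such roots tend to infinity as $\lambda\to0$. The network $\mathcal{N}(sP,s,sQ^T)$ is a DNC solution of that scale. By the preceding argument it is a local minimum, and hence a critical point. \hfill$\square$

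\subsection{Proof of Theorem 4}

Take a DNC solution and define $s$ by $s^M=\alpha\sqrt n$. As in \cite{gk}, we first follow the size of the simplex through the layers. Set $C_{L+1}=\alpha S$ and $\beta_{L+1}=\alpha$.

For any points $\mu_1,\dots,\mu_K$ with mean $\bar\mu$,
$$\sum_c\|\mu_c-\bar\mu\|^2=\frac1{2K}\sum_{c,c'}\|\mu_c-\mu_{c'}\|^2.$$
ReLU does not increase distances, so it does not increase this quantity. Since $C_l$ has operator norm $\beta_l$, we obtain
$$(K-1)\beta_{l+1}^2=\|C_{l+1}\|^2\leq\|W_lC_l\|^2\leq\beta_l^2\|W_l\|^2\qquad(1\leq l\leq L).$$
Also $\|W_0\|^2\geq n\|C_1\|^2=n(K-1)\beta_1^2$. Chaining these inequalities gives $\prod_{l=0}^L\|W_l\|^2\geq n\alpha^2(K-1)^M$. By AM--GM, the cost of the DNC solution is at least $(L+1)(K-1)s^2$.

For the competitor, let $m$ be the least positive integer with $\binom m2\geq K$, so that $5\leq m\leq K$. Let $V\in\mathbb{R}^{m\times K}$ have distinct columns of the form $e_i+e_j$ with $i<j$, including $e_1+e_2$ and $e_3+e_4$. Consider
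$$\mathcal{N}\Big(\frac{s}{\sqrt2}V^T,\ 2^{1/(L-1)}s,\ \frac{s}{\sqrt{2n}}V\otimes1_n^T\Big).$$
All its hidden features are nonnegative, so ReLU leaves them unchanged and \eqref{eq:bottleneck} applies. The logit matrix is $\alpha V^TV\otimes1_n^T$. Each margin is $\alpha$ or $2\alpha$, and $2\alpha$ occurs, so the fit term is strictly smaller than that of DNC.

With $w=4^{1/(L-1)}$, the cost of this network is $s^2[2K+(L-1)wm]$. It therefore suffices to show that
\begin{equation}\label{eq:relu}
(L-1)(K-1-wm)\geq2.
\end{equation}
Minimality of $m$ gives $K-1\geq\binom{m-1}2$, and hence
$$K-1-wm\geq1+\tfrac12m(m-3-2w).$$

\textit{Case (a).} Here $w\leq3/2$. If $K\geq11$, then $m\geq6$, so $K-1-wm\geq1$. If $K=10$, then $m=5$, so $K-1-wm\geq3/2$.

\textit{Case (b).} Here $w\leq2$ and $m\geq7$, so $K-1-wm\geq1$.

\textit{Case (c).} Here $w\leq4$. If $K\geq56$, then $m\geq12$, so $K-1-wm\geq7$. If $47\leq K\leq55$, then $m=11$, so $K-1-wm\geq2$.

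Multiplying by $L-1$ gives \eqref{eq:relu} in each case. \hfill$\square$

\end{document}
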